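\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\hs}{\widehat{\sigma}}

\begin{document}
\title{{\bf On Contextual Pandora's Box with Partial Feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the contextual Pandora's box problem, a learner repeatedly pays to inspect options whose prize distributions are unknown and change adversarially. Only their reservation values are modeled, as linear functions of $d$ observed features. When feedback is limited to the inspected boxes, the best regret bound known for this model grows as $T^{5/6}$. We give a deterministic second-order algorithm with regret $O(d\sqrt{mT}\log^{3/2}T)$, where $m$ is the number of unknown parameter vectors, and a lower bound of order $d\sqrt{mT}$. The upper bound holds for arbitrary bounded prizes, arbitrarily small inspection fees, and any number of boxes. For $n$ boxes with separate parameters it reads $\widetilde O(d\sqrt{nT})$. This is optimal in $n$ and $T$ up to logarithms, and improves by $\sqrt n$ on the bound known for the special case of a fixed noise distribution. The analysis extends to keeping several boxes under a matroid constraint.
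\end{abstract}

\section{Introduction}
A firm has a vacancy and a pile of applications. An interview reveals how good a candidate is, but interviews are expensive, so the firm has to decide in which order to call the candidates and when to stop. For the next vacancy there will be different candidates, and past experience can be carried over only through the features listed in their applications. That experience is also one-sided, since nothing is learned about those who were never called.

A single search of this kind, with known distributions, is Weitzman's Pandora's box problem \cite{w79}. Its solution attaches one number to each option (or box), called the {\em reservation value}, and opens boxes in decreasing order of this number until a good enough prize is found. Atsidakou et al.\ \cite{a24} proposed a repeated version that assumes only that this number is predictable from the features. Subject to that, the distributions may change arbitrarily, and each may be seen just once. For linear reservation values and $n$ boxes, they proved regret bounds of order $nT^{3/4}$ when all prizes are revealed after each round, and $nT^{5/6}$ when only the opened boxes are observed. The optimal rate was left undetermined. We show that it is $\sqrt{nT}$ under the weaker feedback, up to logarithms and factors depending on the dimension.

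\subsection{Related work}
Without contexts, and with distributions that stay fixed, Gatmiry et al.\ \cite{g24} obtained $\mathrm{poly}(n)\sqrt T$ regret (up to logarithms) from observing the net payoff alone, along with an $\Omega(\sqrt{nT})$ lower bound. When the opened prizes are observed, Agarwal et al.\ \cite{agn24} proved $\widetilde O(n\sqrt T)$, and Liu et al.\ \cite{l25} reduced this to $\widetilde O(\sqrt{nT})$. The latter paper also treats contexts: if each prize is a linear function of the features plus noise with a fixed distribution, the regret is $\widetilde O(nd\sqrt T)$. These methods rely on repeated draws from the same distributions, which the model of \cite{a24} does not provide.

The method of \cite{a24} regresses on the reservation values through a convex ``linear-quadratic'' loss, and bounds the regret by the derivative of the expected loss. We use the same loss and a one-sided form of that bound. Recently, Belloni et al.\ \cite{b26} combined a parametric reservation index with upper confidence bounds in a related model for cascades of language models, obtaining $\widetilde O(\sqrt T)$ regret under regularity conditions. We are not aware of an earlier $\sqrt T$ bound that holds uniformly over all bounded prize distributions and fees, or of a contextual bound growing as $\sqrt n$.

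Our starting point is the work of Gentile and Orabona \cite{go12} on multilabel classification with partial feedback. There too the optimal action is a sorted list with a cutoff, the risk is nonconvex, and only the selected items give feedback. Their idea is to separate the risk from the statistical model. They run a variant of the Online Newton Step \cite{hak07} on a convex surrogate whose gradient is observable, project onto a slab determined by the current features, and read a confidence ellipsoid off the potential of the descent method. The list is then sorted by upper confidence values. We follow this design.

We also use the amortization of fees due to Kleinberg et al.\ \cite{kww16}, and its extension to matroids by Singla \cite{s18}. Weighting an observation by the inverse of its confidence width is borrowed from robust and variance-adaptive linear bandits \cite{h22,z23}. Our lower bound adapts the usual hypercube argument for linear bandits (see \cite[Ch.~24]{ls20}).

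\subsection{Our results}
We let each box have one of $m$ types, with one unknown vector per type. The model of \cite{a24} has one box of each type, while $m=1$ describes a single parameter shared by all boxes. We prove that the minimax regret is $\widetilde\Theta(d\sqrt{mT})$ when the number of boxes is unrestricted. With exactly one box per type, it lies between $\Omega(\sqrt{ndT})$ and $\widetilde O(d\sqrt{nT})$.

The analysis of \cite{go12} needs a lower bound on the second derivative of the surrogate. Here the second derivative is a tail probability chosen by the adversary, and it can fall from one to zero inside the confidence interval. Our main new step is a matrix update that uses a {\em signed combination of two first derivatives}, taken at the center and at the upper end of the interval. Concavity of the derivative keeps the ellipsoid valid under this update, while the expected increment dominates the regret of the inspection. The regret is thus bounded by a log-determinant, with no curvature constant. Moreover, the noise in an update is controlled by the fee paid for it and by the expected increment. Since a good searcher pays $O(1)$ per round on average, the number of boxes drops out.

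\subsection{Structure of the paper}
Section \ref{s:model} defines the problem and the surrogate. Section \ref{s:alg} contains the algorithm and the upper and lower bounds, and Section \ref{s:mat} deals with keeping several boxes. The proofs of these bounds are in Section \ref{s:tech}. Section \ref{s:concl} lists what remains open.

\section{Model and preliminaries}\label{s:model}
There are $m$ unknown vectors $\bu_1,\dots,\bu_m\in\R^d$ of Euclidean norm at most $U$, where $U\ge1$ is known. In round $t=1,\dots,T$ an adversary, who may look at the whole past, presents a fallback value $v_0\in[-1,1]$ and a set of boxes. Their number is bounded, but the bound plays no role. Box $i$ has
\begin{itemize}
\item a visible type $j(i)\in\{1,\dots,m\}$, feature vector $\bx_i\in\R^d$ with $\|\bx_i\|\le1$, and fee $c_i\in(0,1]$;
\item a hidden prize $v_i\in[0,1]$, drawn from a hidden distribution of the adversary's choice.
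\end{itemize}
We omit the subscript $t$ from these quantities. Write $\E_t$ for expectation given the past and the adversary's choices in round $t$. Under this conditioning the prizes are independent. The learner opens boxes one at a time, sees their prizes, and stops when it wishes. If $O_t$ is the set of opened boxes, its payoff is
\[
W_t=\max_{i\in O_t\cup\{0\}}v_i-C_t,\qquad C_t=\sum_{i\in O_t}c_i .
\]
Let $\mathrm{OPT}_t$ be the largest expected payoff of a policy that knows the distributions of round $t$. The regret is
\[
R_T=\E\sum_{t=1}^T(\mathrm{OPT}_t-W_t).
\]

The reservation value $\sigma_i$ is the unique solution of $\E_t(v_i-\sigma_i)^+=c_i$. It lies in $[-1,1]$. Our only modeling assumption is
\begin{equation}\label{e:model}
\sigma_i=\bu_{j(i)}^\top\bx_i .
\end{equation}
Set $\kappa_0=v_0$, $\kappa_i=\min\{v_i,\sigma_i\}$ for $i\geq 1$, and $M_t=\max_{i\ge0}\kappa_i$. The next lemma is known \cite{w79,kww16}. We recall its proof, which is reused in Section \ref{s:mat}.

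\begin{lemma}\label{l:bayes}
If a possibly randomized policy ends up collecting option $J\in O_t\cup\{0\}$, then $\E_tW_t\le\E_t\kappa_J$. Moreover, $\mathrm{OPT}_t=\E_tM_t$.
\end{lemma}
\begin{proof}
The event $i\in O_t$ is independent of $v_i$. Hence
\[
\E_tW_t=\E_t\Bigl[v_J-\sum_{i\in O_t}(v_i-\sigma_i)^+\Bigr]\le\E_t\kappa_J\le\E_tM_t .
\]
Now open boxes in decreasing order of $\sigma_i$, as long as $\sigma_i$ is at least the best value in hand. A box with $v_i>\sigma_i$ ends the search and is collected, so the first inequality is tight. In that case $\kappa_J=\sigma_J$ is at least all earlier values and all remaining reservation values. If there is no such box, the same is true of $\kappa_J=v_J$. Thus $\kappa_J=M_t$.
\end{proof}

For a box with fee $c$, prize $v$ and reservation value $\sigma$, consider the convex surrogate $L(z)=cz+\frac12((v-z)^+)^2$. Denote its derivative and the mean of its derivative by
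\[
g(z)=c-(v-z)^+,\qquad G(z)=\E_t\,g(z).
\]
Opening the box reveals the whole function $g$. The function $G$ is unknown, but it is {\em nondecreasing and concave}, and $G(\sigma)=0$.

The slope of $G$ is not determined by $c$ and $\sigma$. For example, let $\sigma=1/2$ and let $c$ be small. The constant prize $v=\sigma+c$ gives $G(z)=\min\{z-\sigma,c\}$, whereas a Bernoulli prize with mean $2c$ gives $G(z)=2c(z-\sigma)$ on $[0,1]$. The adversary may mix such boxes at will. Confidence widths tuned to the second kind are too wide for the first.

\section{Algorithm and regret bounds}\label{s:alg}
The algorithm is given in Figure \ref{f:alg}. For each type it stores an estimate $\bw$, a positive definite matrix $A$, and a counter $b$. The index $\hs_i$ of a box is an upper confidence bound on $\sigma_i$, lowered by $2/T$. This small correction ensures that a box whose reservation value is already known to within $1/T$ is never overrated, however many such boxes there are.

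\begin{figure}[t]
\begin{center}\small
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Parameters:} $\ell=3\ln(UT)$, \ $B=T/m$, \ $\eta=1/(16\sqrt{B\ell})$.\\
{\bf Initialization:} every type has the state $(\bw,A,b)=(\mathbf 0,\,I/(4U^2),\,0)$.\\[1mm]
{\bf For} $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Receive the boxes and set $y=v_0$.
\item For each closed box $i$, use the current state of its type to compute
\[
s_i=[\bw^\top\bx_i]_{[-1,1]},\quad
\epsilon_i=\sqrt{\bx_i^\top A^{-1}\bx_i},\quad
\hs_i=\max\{-1,\,s_i+\epsilon_i-2/T\},
\]
where $[\cdot]_{[-1,1]}$ is clipping. If no closed box has $\hs_i\ge y$, go to Step 6.
\item Open a closed box of largest index. Let $\bx,c,v,s,\epsilon,\hs,g$ refer to this box, and $(\bw,A,b)$ to its type. Set $y\leftarrow\max\{y,v\}$.
\item If $\epsilon>1/T$, compute
\[
h=g(s+\epsilon)-\tfrac12g(s),\qquad q=c+(v-s)^+,\qquad
\bw'=\bw-\frac{\bw^\top\bx-s}{\epsilon^2}A^{-1}\bx,
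\]
\[
A_+=A+\frac{\eta h}{\epsilon^2}\,\bx\bx^\top,\qquad
\bw_+=\bw'-\frac{\eta\,g(s)}{\epsilon}\,A_+^{-1}\bx .
\]
The new state of the type is $(\bw_+,A_+,b+q)$ if $b+q<B$, and the initial state otherwise.
\item If $v\le\hs$ and the fees paid in this round total less than $T$, go to Step 2.
\item Collect $y$.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{\label{f:alg}Second-order search with optimistic reservation values.}
\end{figure}

In Step 4, $\bw'$ is the projection of $\bw$, in the norm induced by $A$, onto the slab $\{\boldsymbol z:|\boldsymbol z^\top\bx|\le1\}$. It is followed by a Newton step on the surrogate. The coefficient $h$ may be negative, so an unusually large prize can widen the ellipsoid. The counter $b$ measures the noise absorbed by the state, which is reset when the budget $B$ is spent. The cap on fees in Step 5 only limits the damage in the unlikely event that a confidence bound fails.

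\begin{theorem}\label{t:upper}
Assume (\ref{e:model}), let $\ell=3\ln(UT)$, and let $T\ge\max\{5,\,400^2md^2\ell^3\}$. Against every adaptive adversary, the algorithm in Figure \ref{f:alg} satisfies
\[
R_T\le800\,d\,\ell^{3/2}\sqrt{mT}.
\]
\end{theorem}
If $T<400^2md^2\ell^3$, the right-hand side exceeds $2T$, and the bound is met by opening one arbitrary box per round. We have not optimized the constants. The following lower bound holds already for $U=1$, fees equal to $1/2$, fallback $0$, and features fixed in advance.

\begin{theorem}\label{t:lower}
Let $T\ge md^2$. For every learner there are instances satisfying (\ref{e:model}) on which
\begin{enumerate}
\item[i.] $R_T\ge d\sqrt{mT}/1400$, with $2^d$ boxes per round;
\item[ii.] $R_T\ge\sqrt{mdT}/1400$, with exactly one box of each type per round.
\end{enumerate}
\end{theorem}

\begin{remark}
The problem in \cite{a24} is phrased as cost minimization, and at least one box must be opened. With values and fees normalized to $[0,1]$, it is obtained by replacing $v_i$ with $1-v_i$ and taking $v_0=-1$ and $m=n$. Our algorithm then always opens a box, because $\hs_i\ge-1$. In the contextual model of \cite{l25}, $v_i=\boldsymbol\theta_i^\top\bx_i+\xi_i$, where the law of $\xi_i$ and the fee $c_i$ do not change over time. Then $\sigma_i=\boldsymbol\theta_i^\top\bx_i+z_i$ for a constant $z_i$, so (\ref{e:model}) holds after adding a constant feature and rescaling. In both cases Theorem \ref{t:upper} gives $\widetilde O(d\sqrt{nT})$.
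\end{remark}

\begin{remark}
If $A^{-1}$ is maintained by rank-one updates, Step 4 takes $O(d^2)$ time, and only boxes of the same type need new indices. With $n$ boxes of distinct types, a round costs $O(nd^2+n\log n)$. No past prize is stored.
\end{remark}

\section{On keeping several boxes}\label{s:mat}
Suppose now that the firm has several vacancies. In place of a fallback value, the adversary presents in each round a matroid of rank at most $S$ on the boxes. The learner keeps an independent set $Y\subseteq O_t$ and earns $W_t=\sum_{i\in Y}v_i-C_t$. Keeping any $S$ boxes is the simplest example. Redefine $M_t$ as the maximum of $\sum_{i\in Y}\kappa_i$ over all independent sets of boxes. The display in the proof of Lemma \ref{l:bayes}, with a sum over $Y$ in place of the single option $J$, gives $\mathrm{OPT}_t\le\E_tM_t$.

We replace $T$ by $ST$ in the parameters, indices and thresholds of Figure \ref{f:alg}, and search greedily, as in \cite{s18}. Start from $Y=\emptyset$. A box $i\notin Y$ is {\em eligible} if $Y\cup\{i\}$ is independent. Its {\em key} is $v_i$ if it is open, and its current index $\hs_i$ if it is closed. Repeatedly pick an eligible box of largest key. If it is open, add it to $Y$. If it is closed, open it, perform Step 4, and add it to $Y$ at once if its prize exceeds the index it had when opened. The round ends when no eligible box has a nonnegative key, or when the fees of the round reach $ST$.

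\begin{theorem}\label{t:mat}
Assume (\ref{e:model}), let $\ell=3\ln(UST)$, and suppose that $T\ge5$ and $ST\ge400^2md^2\ell^3$. Against every adaptive adversary, this algorithm satisfies
\[
R_T\le800\,d\,\ell^{3/2}\sqrt{mST}.
\]
\end{theorem}
Thus the regret grows as $\sqrt S$, although the payoff of a round may grow as $S$.

\section{Technical details}\label{s:tech}
We view all openings, over all rounds, as one sequence. An opening is an {\em update} if $\epsilon>1/T$. Write $\E_\circ$ for expectation given everything that precedes the observation of the prize. By independence, $\E_\circ g(z)=G(z)$ for any $z$ determined by that history. For a type with vector $\bu$ and state $(\bw,A,b)$, let
\[
D=(\bu-\bw)^\top A\,(\bu-\bw),
\]
and call the state {\em valid} if $D\le1$. The initial state has $D\le1/4$. A {\em run} of a type lasts from an initialization to the next reset, and includes the update that causes the reset.

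Except in the proof of Theorem \ref{t:lower}, the parameters satisfy $B\ge400^2d^2\ell^3$. Since $s\ge-1$ and $h=q/2-(v-s-\epsilon)^+$, every update has
\begin{equation}\label{e:size}
q\le3,\qquad|g(s)|\le q,\qquad|h|\le q/2,\qquad|\eta h|\le1/2 .
\end{equation}
Consequently $A_+$ is positive definite, and
\begin{equation}\label{e:rankone}
\det A_+=(1+\eta h)\det A,\qquad \bx^\top A_+^{-1}\bx=\frac{\epsilon^2}{1+\eta h}.
\end{equation}

The first lemma explains the choice of $h$. Part (ii) says that $h$ is large enough to account for the regret and the noise. Part (iii) says that it is small enough to keep the state valid.

\begin{lemma}\label{l:secant}
Consider a box whose type has a valid state.
\begin{enumerate}
\item[i.] $|\sigma-s|\le\epsilon$ and $\hs\ge\sigma-2/T$. If $\epsilon\le1/T$, then $G(\hs)\le0$.
\item[ii.] In an update, $G(\hs)\le2\,\E_\circ h$ and $\E_\circ q\le2c+2\,\E_\circ h$.
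\item[iii.] In an update, let $\theta=(\sigma-s)/\epsilon$ and $X=h\theta^2+2g(s)\theta$. Then $\E_\circ X\le0$ and $|X|\le5q/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Cauchy--Schwarz, $|\sigma-\bw^\top\bx|\le\epsilon\sqrt D\le\epsilon$. Clipping cannot increase the distance from $\sigma\in[-1,1]$. This gives the first two claims. If $\epsilon\le1/T$, then $s+\epsilon-2/T\le\sigma$, so $\hs\le\sigma$ and $G(\hs)\le0$.

(ii) Since $s+\epsilon\ge\max\{\sigma,s,\hs\}$, we have $G(s+\epsilon)\ge\max\{0,G(s),G(\hs)\}$. Therefore $2\,\E_\circ h=2G(s+\epsilon)-G(s)$ is at least $G(\hs)$ and at least $-G(s)$. Finally, $\E_\circ q=2c-G(s)$.

(iii) We have $|\theta|\le1$ by (i), so the bound on $|X|$ follows from (\ref{e:size}). The line through the graph of $G$ at $s$ and $s+\epsilon$ takes the value $(1-\theta)G(s)+\theta G(s+\epsilon)$ at $\sigma$. By concavity, this value is at most $G(\sigma)=0$ when $\theta\in[0,1]$, and at least $0$ when $\theta<0$. In both cases, multiplying by $\theta$ gives
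\[
\theta^2G(s+\epsilon)\le-\theta(1-\theta)G(s).
\]
Hence
\[
\E_\circ X=\theta^2G(s+\epsilon)+\theta\Bigl(2-\frac\theta2\Bigr)G(s)
\le\Bigl(1+\frac\theta2\Bigr)\theta\,G(s)\le0 .
\]
The last step holds because $G$ is nondecreasing and vanishes at $\sigma$, so that $\theta G(s)\le0$.
\end{proof}

Next we bound the shortfall in a round by the derivatives of the surrogate. The bound is pathwise, and allows the indices to change during the round. For $i\in O_t$, we write $\hs_i$ for the index of box $i$ at the moment it was opened, and $g_i$ for its function $g$.

\begin{lemma}\label{l:onestep}
If all states are valid throughout round $t$, then
\begin{equation}\label{e:onestep}
M_t-W_t\le\sum_{i\in O_t}g_i(\hs_i)+\frac{2+2C_t}{T}.
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ be the collected value, and set $\widehat\kappa=y-\sum_{i\in O_t}(v_i-\hs_i)^+$. Then $W_t=\widehat\kappa-\sum_{i\in O_t}g_i(\hs_i)$, so it suffices to bound $M_t-\widehat\kappa$. Only the last opened box can have $v_i>\hs_i$.

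Suppose it does. Then $y=v_i$ and $\widehat\kappa=\hs_i$. This index was at least the fallback and every earlier prize. It was also at least the index of every box that was closed at the time, including $i$. By Lemma \ref{l:secant}(i), $\widehat\kappa\ge M_t-2/T$.

Otherwise $\widehat\kappa=y$, which is at least the fallback and every observed prize. If the round ended in Step 2, then $y$ also exceeds all remaining indices, and again $\widehat\kappa\ge M_t-2/T$. If it ended because $C_t\ge T$, then $M_t-\widehat\kappa\le2\le2C_t/T$.
\end{proof}

\begin{lemma}\label{l:onestepmat}
In the setting of Section \ref{s:mat}, inequality (\ref{e:onestep}) holds as written whenever all states are valid throughout round $t$.
\end{lemma}
\begin{proof}
Every opened box with $v_i>\hs_i$ is kept. Hence
\[
W_t=\sum_{i\in Y}\min\{v_i,\hs_i\}-\sum_{i\in O_t}g_i(\hs_i).
\]
For $i\in Y$, the number $\min\{v_i,\hs_i\}$ is the key with which $i$ was picked in the iteration that added it. It is therefore nonnegative, and was the largest key of an eligible box.

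Take an independent set attaining $M_t$, with weights $\kappa_{(1)}\ge\dots\ge\kappa_{(r)}>0$ and $r\le S$. Whenever $|Y|=p-1<r$, the augmentation property of matroids shows that one of its first $p$ boxes is eligible. By Lemma \ref{l:secant}(i), with $ST$ in place of $T$, that box has key at least $\kappa_{(p)}-2/(ST)$. So the $p$-th box added, if there is one, contributes at least this much. If instead the round ends at this size for lack of a nonnegative key, then $\kappa_{(p)},\dots,\kappa_{(r)}$ are all below $2/(ST)$. Unless the cap on fees is reached, it follows that
\[
M_t-\sum_{i\in Y}\min\{v_i,\hs_i\}\le2/T .
\]
If the cap is reached, the left-hand side is at most $S\le C_t/T$.
\end{proof}

We now show that the potential of the descent method yields a confidence ellipsoid.

\begin{lemma}\label{l:conf}
Given the history at the start of a run, the probability that the run ever stores an invalid state is at most $e^{-\ell}$.
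\end{lemma}
\begin{proof}
Consider an update from a valid state. The vector $\bu$ belongs to the slab onto which $\bw$ is projected, so $(\bu-\bw')^\top A(\bu-\bw')\le D$. Also $(\bu-\bw')^\top\bx=\epsilon\theta$. Expanding the square and using (\ref{e:size}) and (\ref{e:rankone}), we get
\begin{equation}\label{e:ons}
\begin{split}
(\bu-\bw_+)^\top A_+(\bu-\bw_+)
&\le D+\eta h\theta^2+2\eta g(s)\theta+\frac{\eta^2g(s)^2}{1+\eta h}\\
&\le D+\eta X+2\eta^2q^2 .
\end{split}
\end{equation}
In what follows, sums range over the updates of the run so far, and are stopped as soon as an invalid state is stored.

Let $\lambda=\sqrt{\ell/(19B)}$. Then $|\lambda X|\le15\lambda/2\le1/2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, Lemma \ref{l:secant}(iii) shows that $\exp(\lambda\sum X-\lambda^2\sum X^2)$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, with probability at least $1-e^{-\ell}$ we have at all times
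\[
\sum X\le\lambda\sum X^2+\ell/\lambda .
\]
Whenever an updated state is stored, $\sum q<B$. Thus $\sum q^2\le3B$ and $\sum X^2\le19B$, which gives $\sum X\le2\sqrt{19B\ell}\le9\sqrt{B\ell}$. Summing (\ref{e:ons}), the stored state satisfies
\[
D\le\frac14+9\eta\sqrt{B\ell}+6\eta^2B=\frac14+\frac9{16}+\frac{6}{256\,\ell}<1 .
\]
On this event there is therefore no first invalid state.
\end{proof}

\begin{lemma}\label{l:det}
Over any initial segment of the updates of a run,
\[
\sum h\le\Lambda:=\frac{d\ell}{\eta}=16\,d\,\ell^{3/2}\sqrt B .
\]
\end{lemma}
\begin{proof}
We have $\sum q\le B+3\le2B$, so (\ref{e:size}) gives $\sum|h|\le B$ and $\sum h^2\le3B/2$. Let $A_0=I/(4U^2)$, and let $A$ be the last matrix computed in the segment. Updates have $\epsilon>1/T$, so $\mathrm{tr}\,A\le\mathrm{tr}\,A_0+\eta BT^2$. By the inequality of arithmetic and geometric means and $\eta B\le\sqrt T/16$,
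\[
\frac{\det A}{\det A_0}\le\bigl(1+4U^2\eta BT^2\bigr)^d
\le\bigl(1+U^2T^{5/2}/4\bigr)^d\le(e^\ell/2)^d .
\]
Using $z\le\ln(1+z)+z^2$ for $z\ge-1/2$, together with (\ref{e:rankone}),
\[
\eta\sum h\le\ln\frac{\det A}{\det A_0}+\eta^2\sum h^2
\le d\ell-d\ln2+\tfrac32\eta^2B\le d\ell .\qedhere
\]
\end{proof}

Each run thus contributes $O(\Lambda)$ to the regret, and it remains to count the runs.

\begin{proof}[Proof of Theorem \ref{t:upper}]
Let $F$ be the event that an invalid state is ever stored. Call an opening {\em good} if no invalid state was stored before it. Whether an opening is good is determined before its prize is seen. Define
\[
Z=\sum_{t=1}^T(M_t-W_t),\qquad C=\sum_{t=1}^TC_t,\qquad
H=\E\sum_{\text{good updates}}h,
\]
and let $N$ be $m$ plus the expected number of resets caused by good updates. All of these are finite. By Lemma \ref{l:bayes}, $R_T=\E Z$.

Every good update belongs to one of the runs counted by $N$. This includes the update that stores the first invalid state, if any. The good updates of a run form an initial segment of it. Lemmas \ref{l:conf} and \ref{l:det} therefore give
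\begin{equation}\label{e:FH}
\Pr(F)\le Ne^{-\ell}\le N/T^3,\qquad H\le\Lambda N .
\end{equation}
Since $M_t\ge-1$ and $W_t\le1-C_t$, we also have
\begin{equation}\label{e:fees}
C\le Z+2T .
\end{equation}

We claim that on every sample path
\begin{equation}\label{e:path}
Z\le\sum_{\text{good openings}}g(\hs)+2+\frac{2C}T+2T^2\,\mathbf 1_F .
\end{equation}
Outside $F$, this is the sum of (\ref{e:onestep}) over $t$. On $F$, the cap gives $C_t\le T+1$, so $Z\le T(T+3)$. In each round at most one opening has $g(\hs)<0$, and it has $g(\hs)\ge-2$. The sum in (\ref{e:path}) is thus at least $-2T$, and the claim follows from $T(T+5)\le2T^2$.

By Lemma \ref{l:secant}(i) and (ii), the sum in (\ref{e:path}) has expectation at most $2H$. Taking expectations and using (\ref{e:FH}) and (\ref{e:fees}),
\[
(1-2/T)\,\E Z\le2\Lambda N+6+N .
\]
As $T\geq5$, $N\ge1$ and $\Lambda\ge14$, this implies
\begin{equation}\label{e:ZN}
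\E Z\le5\Lambda N .
\end{equation}

A reset requires the values of $q$ in its run to add up to at least $B$. By Lemma \ref{l:secant}(ii), followed by (\ref{e:FH}), (\ref{e:fees}) and (\ref{e:ZN}),
\[
N\le m+\frac{2\,\E C+2H}B\le m+\frac{4T+12\Lambda N}B=5m+\frac{12\Lambda}B\,N .
\]
The assumption on $T$ gives $12\Lambda/B=192\,d\,\ell^{3/2}/\sqrt B\le1/2$. Hence $N\le10m$, and (\ref{e:ZN}) yields $R_T\le50m\Lambda=800\,d\,\ell^{3/2}\sqrt{mT}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
All fees are $1/2$, the fallback is $0$, and prizes are Bernoulli. A box with reservation value $\sigma\in[-1/4,1/4]$ is obtained by taking the success probability
\[
p(\sigma)=\tfrac12+\sigma\quad(\sigma<0),\qquad
p(\sigma)=\frac1{2(1-\sigma)}\quad(\sigma\ge0).
\]
On this interval $p$ is $1$-Lipschitz, with values in $[1/4,2/3]$.

{\em One round.} Let $\sigma^*=\max\{0,\max_i\sigma_i\}$. Let $I$ be the first box opened, and put $\sigma_I=0$ if there is none. Let $Q$ be the number of boxes opened after the first prize equal to $1$. We claim that
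\begin{equation}\label{e:lowround}
\mathrm{OPT}_t-\E_tW_t\ge\tfrac18\,\E_t[\sigma^*-\sigma_I]+\tfrac12\,\E_tQ .
\end{equation}
Stopping at the first prize equal to $1$ increases the payoff by $Q/2$. By Lemma \ref{l:bayes}, the stopped policy has regret at least $\E_t[M_t-\kappa_J]$, where $M_t-\kappa_J\ge0$. Condition on $I$, which is chosen before any prize of the round is seen. With probability at least $\frac14\cdot\frac12$, box $I$ (if any) has prize $1$, and so does a fixed box attaining $\sigma^*$ (if $\sigma^*>0$). On that event $M_t-\kappa_J=\sigma^*-\sigma_I$. This proves (\ref{e:lowround}).

{\em The instances.} For part (i) let $k=d$ and $\mathcal A=\{-1,1\}^d$. For part (ii) let $k=1$ and $\mathcal A=\{1\}$. Split the coordinates into $r=d/k$ blocks of size $k$. Give each of the $mr$ pairs of a type and a block its own period of $T'=\lfloor T/(mr)\rfloor$ consecutive rounds. Then $T'\ge dk$ and $T'\ge T/(2mr)$. Leftover rounds have nonnegative regret and can be ignored.

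Let $\Delta=k/(30\sqrt{T'})\le1/30$. For each pair, independently draw $\omega$ uniformly from $\{-1,1\}^k$, and let the type's vector equal $\Delta\omega/\sqrt k$ on the block. Then $\|\bu_j\|^2=r\Delta^2\le1$. Each round of the pair's period offers one box of that type for every $a\in\mathcal A$, with features $a/\sqrt k$ on the block and zero elsewhere. Its reservation value is $\Delta\,a^\top\omega/k$. In part (ii), we add one box with zero features for each other type. In both parts, $\E\sigma^*\ge\Delta/2$.

{\em One period.} Fix a period and let $R'$ be its regret, averaged over all the random signs. We show that $R'\ge k\sqrt{T'}/960$. Since $k\le\sqrt{T'}$, we may assume $R'\le T'/2$. In each round, the expected number of openings up to and including the first prize $1$ is at most $4$. By (\ref{e:lowround}), the expected number of openings in the period is then at most $4T'+2R'\le5T'$.

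Flipping a coordinate $\omega_l$ of this period's signs leaves earlier periods unaffected, and changes each success probability by at most $2\Delta/k$. Each opening in the period thus contributes at most $\frac{16}3(2\Delta/k)^2\le22\Delta^2/k^2$ to the relative entropy between the two laws of the history up to the end of the period. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance between these laws, averaged over the signs, is at most $\sqrt{55T'}\,\Delta/k\le1/4$.

Let $a(t)$ be the vector $a$ of the first box opened in round $t$. Set $a(t)=0$ if that box has zero features or no box is opened. Since $|a_l(t)|\le1$, the total variation bound gives $\E[\omega_la_l(t)]\le1/4$ for every $l$ and every round of the period. Hence $\E\sigma_I\le\Delta/4$, and (\ref{e:lowround}) yields
\[
R'\ge\frac{T'}8\Bigl(\frac\Delta2-\frac\Delta4\Bigr)=\frac{k\sqrt{T'}}{960}.
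\]
Summing over the $mr$ periods, the average regret is at least $\sqrt{mdkT}/(960\sqrt2)\ge\sqrt{mdkT}/1400$. Some choice of signs attains the average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mat}]
Lemmas \ref{l:secant}, \ref{l:conf} and \ref{l:det} do not depend on how the next box is selected, so they hold with $ST$ in place of $T$. Define $F,Z,C,H,N$ as in the proof of Theorem \ref{t:upper}. Then $R_T\le\E Z$, $H\le\Lambda N$ and $\Pr(F)\le N/(ST)^3$. From $M_t\ge0$ and $W_t\le S-C_t$ we get $C\le Z+ST$.

In each round, $M_t-W_t\le S+ST+1$. Also, at most $S$ openings have $g(\hs)<0$, and each of them has $g(\hs)\ge-1$. Together with Lemma \ref{l:onestepmat}, this gives (\ref{e:path}) with last term $2ST^2\mathbf 1_F$. That term has expectation at most $N$. The term $2C/T$ has expectation at most $2\,\E Z/T+2S$, which is too crude when $S$ is large, so we bound the effect of the cap more carefully.

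The proof of Lemma \ref{l:onestepmat} needs the term involving $C_t$ only in rounds where $C_t\ge ST$, and there it can be replaced by $S$. In such a round, $M_t-W_t\ge ST-S$, so $S\le(M_t-W_t)/(T-1)$. In fact, the loss can be charged directly to the derivatives: the positive excesses $(v_i-\hs_i)^+$ of a round total at most $S$, so that
\begin{equation}\label{e:capround}
\sum_{i\in O_t}c_i\ge ST\quad\Longrightarrow\quad\sum_{i\in O_t}g_i(\hs_i)\ge S(T-1).
\end{equation}
To turn this into a bound on the number of such rounds, let $P$ be the expected number of rounds whose good openings have fees totaling at least $ST$. Fix a round, and let $V$ and $\Gamma$ be the sums of $(v-\hs)^+$ and of $G(\hs)^+$ over its good openings. We have $V\le S$. Each excess lies in $[0,1]$ and has conditional mean $\mu=c-G(\hs)$, so $\E_\circ e^{-(v-\hs)^+}\le e^{-(1-1/e)\mu}\leq e^{-0.6\mu}$. Hence $\E\exp(0.6\sum\mu-V)\le1$, and by Markov's inequality
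\[
\Pr\Bigl(\sum\mu\ge S(T-1)\Bigr)\le e^{S-0.6S(T-1)}\le e^{-ST/4}\le\frac{2}{ST},
\]
where we used $T\ge5$. If the good fees of the round reach $ST$ while $\sum\mu<S(T-1)$, then $\Gamma\ge S$. By Lemma \ref{l:secant}(i) and (ii), and since $\E_\circ h\ge G(s+\epsilon)/2\ge0$ in every good update, the sum of $\E\Gamma$ over all rounds is at most $2H$. Therefore $SP\le2+2H$.

Using $SP$ in place of the expectation of $2C/T$ in (\ref{e:path}), we obtain
\[
\E Z\le2H+2+SP+N\le4\Lambda N+4+N\le5\Lambda N,
\]
which is (\ref{e:ZN}). With $B=ST/m$, the count of resets gives, as before,
\[
N\le m+\frac{2\,\E C+2H}{B}\le3m+\frac{12\Lambda}{B}\,N\le 3m+\frac N2 .
\]
Thus $N\le10m$, and $R_T\le50m\Lambda=800\,d\,\ell^{3/2}\sqrt{mST}$.
\end{proof}

\section{Conclusions}\label{s:concl}
A linear model for the reservation values is enough to search with $\widetilde O(d\sqrt{mT})$ regret, even though the prize distributions cannot be learned. In general this rate is optimal up to logarithms. The proof uses the surrogate-based confidence ellipsoids of \cite{go12}, with concavity of the surrogate's derivative taking the place of strong convexity.

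With exactly one box per type, a factor $\sqrt d$ still separates our two bounds. Closing it may be delicate, because with adaptive features the dependence on the number of options is subtle already for linear bandits \cite{j26}. We also do not know whether the same rate is possible when only the net payoff of a round is observed, or when inspections have several stages and Gittins indices replace reservation values.

\end{document}
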